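# A Short Optimality Proof for $q$LRU-Δ Caching in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neglia, Leonardi, Ricardo, and Spyropoulos showed that the caching policy $q$LRU-Δ is asymptotically optimal, under the characteristic time and exponentialization approximations and a scaling assumption on the characteristic times. Their proof uses the Markov chain tree theorem and the theory of simulated annealing. We give a self-contained proof from one elementary fact: in steady state, the probability flow into a set of states equals the flow out of it. Under the same assumptions, the stationary probabilities approach the set of optimal fractional allocations. They converge to a single optimal allocation when the transition rates are asymptotically proportional to powers of $q$, as in the original analysis. Logarithmic factors in the rates are also allowed.

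## I. Introduction

In a dense cellular network, a user can often reach several base stations (BSs), each with its own cache. The value of a cached copy then depends on what the neighbouring caches hold, and the best placement is NP-hard to find even when popularities are known [2]. The policy $q$LRU-Δ [1] coordinates the caches through two local rules: new copies are admitted rarely, and stored copies are refreshed in proportion to their marginal gain.

The main theorem of [1] concerns a standard approximate model of this policy. It says that, when the admission probabilities vanish at suitable speeds, the stationary allocation becomes globally optimal. This paper gives an elementary proof of that theorem.

### A. Related work

The model combines the characteristic time approximation of [3], [4] with the exponentialization approximation of [5]. Reference [5] used Young's theory of stochastic stability [6] to prove local optimality for the hit ratio. Reference [7] studies related policies for delay minimization.

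The closest work is [1], whose proof is the simplest earlier one we know of. It proceeds as follows:

1. It samples the continuous-time chain to obtain a discrete-time one.
2. It expresses stationary probabilities through minimum-weight in-trees, using the tree theorem [8].
3. It converts the tree weights into the solution of a system of modified balance equations [10, Thm. 4].
4. It invokes a uniqueness theorem for that system [9, Thm. 3].
5. It checks that a potential $\phi_f$ solves the system.
6. It verifies Lagrangian optimality conditions.

We keep three ideas from [1]: the potential $\phi_f$, the comparison of a multiple insertion with a single insertion across the same cut, and the use of the admission exponents as prices. We prove everything we need about them.

Balancing exponents across cuts is the idea of Connors and Kumar [9]. The sorting inequality that replaces their theory here is not new either: Hendrickx and Tsitsiklis use it for cut-balanced consensus systems [11, proof of Lemma 2]. The symmetry we exploit is akin to weak reversibility in annealing [12], [13]. Our last step reproves the stability of stationary distributions under small relative changes of the rates, which is known from [14], [15].

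### B. Paper contribution

Our contribution is to compare the stationary distribution directly with the weights $q^{-\phi_f}$. One inequality (Lemma 2) then replaces steps 1–4, and one identity replaces step 6. Beyond the balance equations of a finite irreducible chain, the only outside fact the proof uses is Cramer's rule.

The argument also tolerates factors $q^{o(1)}$ in the rates. Such factors do occur, for instance when a copy has zero marginal gain, and the power-law rates of [1] do not cover them.

Sects. II and III recall the model and the policy. Sect. IV develops the result, with proofs in the appendices, and Sect. V discusses its scope.

## II. Network model

There are $B$ BSs, each with room for $C$ contents, and a catalogue of $F$ contents. The *state* of a content is a vector $x\in\Omega=\{0,1\}^B$, where $x_b=1$ if BS $b$ holds a copy. We write $x<y$ if $x\neq y$ and $x_b\le y_b$ for all $b$. If moreover $x$ and $y$ differ in exactly one coordinate, then $y$ is a *parent* of $x$ and $x$ is a *child* of $y$.

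User $u$ requests content $f$ at the times of a Poisson process of rate $\lambda_{f,u}$, and a request made in state $x$ yields a gain $g_f(x,u)$. The expected gain per unit time is $G_f(x)=\sum_u\lambda_{f,u}\,\mathbb E[g_f(x,u)]$, with an integral in place of the sum if users are described by a spatial density. The only property of the gains of [1] that we use is monotonicity:

$$x<y\quad\Longrightarrow\quad G_f(x)\le G_f(y). \tag{1}$$

A *fractional allocation* $\alpha=(\alpha_1,\dots,\alpha_F)$ assigns a probability distribution on $\Omega$ to each content. The benchmark is the following linear program over such allocations:

$$
\begin{aligned}
\text{maximize}\quad & V(\alpha)=\sum_{f}\sum_{x}\alpha_f(x)\,G_f(x)\\
\text{subject to}\quad & \sum_{f}\sum_{x}\alpha_f(x)\,x_b=C,\qquad b=1,\dots,B.
\end{aligned}
\tag{2}
$$

A static placement is the case in which every $\alpha_f$ is a point mass. No static placement can therefore beat the optimum of (2).

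## III. $q$LRU-Δ

Each cache is an ordered list, with insertions at the front and evictions at the rear. Suppose that $u$ requests $f$.

- A BS in range that holds $f$ moves it to the front with probability $\beta$ times the gain $u$ would lose without this copy. Here $\beta>0$ is a normalizing constant.
- A BS $b$ in range that lacks $f$ may insert it, with probability proportional to a parameter $q^{(b)}$. One request may trigger insertions at several BSs.

As in [1], the insertion probabilities are kept positive, so that any missing copy can be added.

## IV. Optimality of $q$LRU-Δ

**Proposition 1 (loose statement).** *Under the two approximations below, suppose that the parameters $q^{(b)}$ vanish as powers of $q$ and that all characteristic times grow like $\beta^{-1}\log(1/q)$. Then the stationary allocation is asymptotically optimal for (2).*

The reason is as follows. If $q^{(b)}=q^{\gamma_b}$, the exponent $\gamma_b$ acts as a price for a slot in cache $b$. Give each state the weight $q^{\text{price}-\text{gain}}$. These weights nearly balance the flow across every cut of $\Omega$, and this forces the stationary distribution to be comparable to them. Each content thus settles in states that maximize gain minus price. The total price is fixed because the caches are full, so the total gain is maximal.

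Subsections A and B define the approximate model, following [1, eqs. (11)–(13)].

### A. Characteristic time approximation

This approximation replaces the list at BS $b$ by timers: a copy is evicted once a time $T_b$ passes without a refresh. The capacity constraint is imposed only in expectation.

Let $y$ be the parent of $x$ with an extra copy at $b$, and put $\Delta=G_f(y)-G_f(x)$. This copy is refreshed at rate $\beta\Delta$, and the reciprocal of its mean lifetime is

$$\rho_f(y,x)=\frac{\beta\Delta}{e^{\beta\Delta T_b}-1}, \tag{3}$$

which is read as $1/T_b$ when $\Delta=0$.

### B. Exponentialization approximation

This approximation treats the state of $f$ as a continuous-time Markov chain on $\Omega$. Downward transitions lead from a parent to a child, at rate (3). Upward transitions lead from $x$ to a state $y>x$, at rate

$$\rho_f(x,y)\ \propto \prod_{b:\,y_b>x_b}q^{(b)}. \tag{4}$$

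Here $\propto$ means that the ratio of the two sides has a finite positive limit as the parameters vanish. When $y$ is not a parent of $x$, we also allow this rate to be identically zero. There are no other transitions.

The chain is irreducible, so it has a unique stationary distribution $\pi_f$, which is positive. The times $T_b$ are required to satisfy

$$\sum_f\sum_x\pi_f(x)\,x_b=C,\qquad b=1,\dots,B. \tag{5}$$

### C. Transition rates as $q$ vanishes

We adopt the scaling assumption of [1]: there are constants $\gamma_b>0$ such that, as $q\to0$,

$$q^{(b)}=q^{\gamma_b},\qquad T_b\sim\frac{1}{\beta\gamma_b}\log\frac1{q^{(b)}}=\frac1\beta\log\frac1q. \tag{6}$$

All other parameters are fixed, and $0<q<1$. We write $\pi_q=(\pi_{1,q},\dots,\pi_{F,q})$ for the stationary distributions.

By (6), $e^{\beta\Delta T_b}-1=q^{-\Delta+o(1)}$ when $\Delta>0$, and $1/T_b=q^{o(1)}$. Substituting in (3) and (4) gives the next lemma.

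**Lemma 1.** *Assume (6). For $x<y$,*

$$\rho_f(x,y)\le q^{\gamma^\top(y-x)+o(1)},\qquad \rho_f(y,x)\le q^{G_f(y)-G_f(x)+o(1)},$$

*with equality in both when $y$ is a parent of $x$.*

These estimates suffice for optimality. Leading coefficients matter only in deciding how the probability is divided among several optimal solutions.

**Definition 1.** The rates are *regular* if each nonzero rate is asymptotic to $a\,q^r(\log\frac1q)^s$, for some $a>0$ and real $r,s$ that depend on the content and the transition.

The analysis of [1] works with rates proportional to powers of $q$, that is, regular rates with $s=0$. Lemma IV.2 there presents this as a consequence of (6), but it is a slightly stronger form of the scaling assumption. For example, putting $\beta T_b=\log\frac1q+(\log\frac1q)^{1/2}$ in (3) does not give a power of $q$, and $\Delta=0$ always gives $s=-1$. We therefore name the property explicitly. It holds whenever every difference $\beta T_b-\log\frac1q$ has a finite limit.

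### D. Stochastically stable states

We now determine which states can keep positive probability as $q\to0$. For a chain with rates $\rho$, positive weights $m$ on its states, and a set of states $A$, define

$$\operatorname{out}_m(A)=\sum_{x\in A,\ y\notin A}m(x)\rho(x,y),\qquad \operatorname{in}_m(A)=\sum_{x\in A,\ y\notin A}m(y)\rho(y,x).$$

Summing the balance equations over $A$ shows that a stationary distribution $\pi$ satisfies $\operatorname{in}_\pi(A)=\operatorname{out}_\pi(A)$. Weights that satisfy this relation approximately give a bound on $\pi$.

**Lemma 2.** *Consider an irreducible chain on $n\ge2$ states with stationary distribution $\pi$. Let $m$ be positive weights with $\sum_xm(x)\ge1$. If $\operatorname{in}_m(A)\le K\operatorname{out}_m(A)$ for every nonempty proper subset $A$, then $\pi(x)\le K^{n-1}m(x)$ for all $x$.*

The proof is in Appendix I. We apply the lemma to weights built from the potential of [1],

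$$\phi_f(x)=G_f(x)-\gamma^\top x,\qquad \phi_f^*=\max_{x\in\Omega}\phi_f(x).$$

**Lemma 3.** *Assume (6). For every $f$ and $x$,*

$$\pi_{f,q}(x)\le q^{\phi_f^*-\phi_f(x)+o(1)}.$$

*In particular, $\pi_{f,q}(x)\to0$ unless $x$ maximizes $\phi_f$.*

The proof is in Appendix II.

### E. Optimality proof

**Proposition 1.** *Consider a network of $q$LRU-Δ caches with monotone gains (1), under the approximations (3)–(5) and the scaling (6). As $q\to0$:*

1. *The gain $V(\pi_q)$ tends to the optimal value of (2), and the distance from $\pi_q$ to the set of optimal solutions tends to zero.*
2. *If the rates are regular, in particular if they are proportional to powers of $q$ as in [1], then $\pi_q$ converges to an optimal solution of (2).*

Part 2 is [1, Prop. IV.1], with the rate asymptotics used there made explicit. The proof is in Appendix III.

## V. Discussion and conclusions

The proof uses little about caching: single insertions can be undone, gains are monotone, and caches are full on average. Like [1], we take the two approximations as the model and assume that exponents satisfying (6) exist.

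Regularity serves only to exclude oscillation among optimal solutions, so it is unnecessary when (2) has a unique solution. As an aside, it can also be dropped when (5) determines the $T_b$ uniquely and the upward rates are polynomials in the $q^{(b)}$, as they are for independent insertions. In that case each set $\{q:\pi_{f,q}(x)>c\}$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem [16], every such subset of $\mathbb R$ is a finite union of points and intervals. Hence $\pi_q$ has a limit, which is optimal by part 1. The appendices do not use this remark.

## References

[1] G. Neglia, E. Leonardi, G. I. Ricardo, and T. Spyropoulos, "A Swiss army knife for caching in small cell networks," arXiv:1912.10149. Journal version: *IEEE/ACM Trans. Netw.*, 29(6):2536–2547, 2021. Numbering follows the arXiv text.

[2] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 59(12):8402–8413, 2013.

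[3] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, 14(2):222–250, 1977.

[4] H. Che, Y. Tung, and Z. Wang, "Hierarchical Web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, 20(7):1305–1314, 2002.

[5] E. Leonardi and G. Neglia, "Implicit coordination of caches in small cell networks under unknown popularity profiles," *IEEE J. Sel. Areas Commun.*, 36(6):1276–1285, 2018.

[6] H. P. Young, "The evolution of conventions," *Econometrica*, 61(1):57–84, 1993.

[7] G. I. Ricardo, A. Tuholukova, G. Neglia, and T. Spyropoulos, "Caching policies for delay minimization in small cell networks with coordinated multi-point joint transmissions," *IEEE/ACM Trans. Netw.*, 2021.

[8] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, 8(2):189–192, 1989.

[9] D. P. Connors and P. R. Kumar, "Simulated annealing type Markov chains and their order balance equations," *SIAM J. Control Optim.*, 27(6):1440–1461, 1989.

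[10] M. Desai, S. Kumar, and P. R. Kumar, "Quasi-statically cooled Markov chains," *Probab. Engrg. Inform. Sci.*, 8(1):1–19, 1994.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version)," arXiv:1102.2361.

[12] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, 13(2):311–329, 1988.

[13] A. Trouvé, "Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, 32(3):299–348, 1996.

[14] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, 65:109–120, 1993.

[15] E. Solan and N. Vieille, "Perturbed Markov chains," arXiv:math/0306248.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 9(4):1051–1094, 1996.

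## Appendix I. Proof of Lemma 2

Number the states so that the ratios $h_i=\pi(i)/m(i)$ satisfy $h_1\ge\dots\ge h_n$. For $k<n$ and $A=\{1,\dots,k\}$,

$$h_k\operatorname{out}_m(A)\le\operatorname{out}_\pi(A)=\operatorname{in}_\pi(A)\le h_{k+1}\operatorname{in}_m(A)\le Kh_{k+1}\operatorname{out}_m(A).$$

Irreducibility gives $\operatorname{out}_m(A)>0$, so $h_k\le Kh_{k+1}$. Also $h_n\le1$, because $h_n\sum_im(i)\le\sum_i\pi(i)=1$. Hence $h_1\le K^{n-1}$. ∎

## Appendix II. Proof of Lemma 3

Drop the index $f$ and put $m(x)=q^{\phi^*-\phi(x)}$. One of these weights equals 1, so $\sum_xm(x)\ge1$. For $x<y$, let

$$H(x,y)=\phi^*+\gamma^\top y-G(x).$$

Adding exponents in Lemma 1 gives

$$m(x)\rho(x,y)\le q^{H(x,y)+o(1)},\qquad m(y)\rho(y,x)\le q^{H(x,y)+o(1)}, \tag{7}$$

with equality in both when $y$ is a parent of $x$.

Fix a nonempty proper subset $A$ of $\Omega$. Call a pair $x<y$ *split* if exactly one of its states lies in $A$. Split pairs exist because the cube is connected. Let $H_A$ be the minimum of $H$ over them.

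This minimum is attained by a child and its parent. Indeed, take a minimizing pair $x<y$ and go from $x$ to $y$ by adding one copy at a time. Some step $x'<y'$ is split. Since $G(x')\ge G(x)$ and $\gamma^\top y'\le\gamma^\top y$, we have $H(x',y')\le H(x,y)$.

By (7), every term of $\operatorname{in}_m(A)$ and of $\operatorname{out}_m(A)$ is at most $q^{H_A+o(1)}$. The pair $x'<y'$ contributes a term of exactly this order to each sum. Both sums therefore equal $q^{H_A+o(1)}$.

There are finitely many sets $A$, so Lemma 2 applies with $n=2^B$ and $K=q^{o(1)}$. It gives $\pi_q(x)\le q^{o(1)}m(x)$. ∎

## Appendix III. Proof of Proposition 1

*Part 1.* Put $U=C\sum_b\gamma_b+\sum_f\phi_f^*$. For every feasible $\alpha$, substituting $G_f(x)=\phi_f(x)+\gamma^\top x$ in (2) gives

$$U-V(\alpha)=\sum_f\sum_x\alpha_f(x)\bigl(\phi_f^*-\phi_f(x)\bigr)\ \ge\ 0. \tag{8}$$

The allocation $\pi_q$ is feasible by (5). For $\alpha=\pi_q$, the sum in (8) tends to zero by Lemma 3. Thus $U$ is the optimal value and $V(\pi_q)\to U$. The feasible set is compact and $V$ is continuous, so every limit point of $\pi_q$ is optimal and the distance to the optimal set tends to zero.

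*Part 2.* It remains to show that each $\pi_{f,q}$ has a limit. Put $L=\log\frac1q$. Replace every nonzero rate by its leading term $aq^rL^s$, and let $\tilde\pi_q$ be the stationary distribution of the resulting irreducible chain.

The weights $\tilde\pi_q$ balance every cut exactly for the new rates, and hence within a factor $1+o(1)$ for the true rates. Lemma 2 gives $\pi_{f,q}\le(1+o(1))\tilde\pi_q$. Both vectors sum to 1, so $\pi_{f,q}-\tilde\pi_q\to0$.

Apply Cramer's rule to the balance equations of the new chain, with one equation replaced by the normalization. It expresses $\tilde\pi_q(x)$ as a quotient of two nonzero finite sums of terms $c\,q^rL^s$. After like terms are collected, each sum is asymptotic to one of its terms: the one with the smallest $r$ and, among those, the largest $s$. So $\tilde\pi_q(x)$ is itself asymptotic to some $c\,q^rL^s$. Being bounded, it converges.

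Therefore $\pi_q$ converges, and its limit is optimal by part 1. ∎
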